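# Integrable drift perturbations of dissipative diffusions: exact truncation and time reversal

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $X$ be a diffusion with noise $\sqrt2\,W$ and a smooth dissipative drift with bounded derivatives, such as a Brownian motion or a dissipative Ornstein–Uhlenbeck process. Let $Y$ be obtained by adding a drift $\beta$ that is only integrable along $Y$. We prove that the marginal densities of $Y$ equal those produced by a perturbation bounded by $M$, outside a space-time set whose occupation measure is at most $\|\beta\|_1/M$. This gives a weak type $(1,1)$ inequality for the score of $Y$ relative to $X$. Its constant is $1$, which is optimal, and $X$ need not be reversible. Both results extend to stationary laws when $X$ is strictly dissipative.

We then find the integrability threshold for time reversal. A Markov solution of $dY=\beta\,dt+\sqrt2\,dW$ with integrable initial value obeys the classical reversal formula as soon as $\mathbb E\int|\beta|\log_+|\beta|\,dt<\infty$. In dimension $d\ge2$, if $r\log r$ is replaced by any function of smaller order, the reversed process can fail to be a semimartingale.

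**Keywords:** drift perturbation, Fokker–Planck equation, invariant measure, time reversal, obstacle problem, weak type inequality

## 1 Introduction

**The problem.** Let $W$ be a $d$-dimensional Brownian motion and let $T<\infty$. We compare two processes with the same initial law $\mu_0$:
$$dY_t=[b(Y_t)+\beta(t,Y_t)]\,dt+\sqrt2\,dW_t,\tag{1.1}$$
$$dX_t=b(X_t)\,dt+\sqrt2\,dW_t.\tag{1.2}$$
Throughout, $b$ is smooth, its derivatives of every order $\ge1$ are bounded, and it is dissipative:
$$\xi\cdot\nabla b(x)\,\xi\le0\qquad\text{for all }x,\xi\in\mathbb R^d.\tag{1.3}$$

Gobet and She [GS16] expand the stationary law of $Y$ around that of a reversible Ornstein–Uhlenbeck process. After a linear change of variables, their case is $b(x)=-Ax$ with $A$ symmetric positive definite. They need $\beta$ to be bounded and smooth, with a small derivative. We ask what remains of the comparison without reversibility, when $\beta$ is measurable and satisfies only
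$$\|\beta\|_1:=\mathbb E\int_0^T|\beta(t,Y_t)|\,dt<\infty.\tag{1.4}$$
The path laws of $X$ and $Y$ may then be mutually singular, and (1.1) may have several solutions.

Let $\rho_t$ and $\nu_t$ be the densities of $Y_t$ and $X_t$, and let $m=\rho_t(x)\,dt\,dx$. Put
$$s=\nabla\log(\rho/\nu),\qquad \hat\beta=2s-\beta.\tag{1.5}$$
We call $s$ the relative score. Formally, $\hat\beta$ is the difference between the drifts of the two time-reversed processes. There are three main results.

- For every $M>0$, the density $\rho$ *equals* the density produced by some perturbation bounded by $M$, outside a set of $m$-measure at most $\|\beta\|_1/M$ (Theorem 1).
- The score exists as an approximate gradient, and (Theorem 2)
$$m(|s|\ge r)\le \|\beta\|_1/r\qquad\text{for all }r>0.\tag{1.6}$$
- For $b=0$, a Markov solution with $\mathbb E|Y_0|<\infty$ and drift in $L\log L(m)$ reverses to a diffusion with drift $2\nabla\log\rho-\beta$ (Theorem 4). For $d\ge2$, no moment condition of smaller order suffices (Theorem 5).

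Theorem 3 gives stationary versions of the first two results.

**Background results.** For stationary laws with $b=0$ or $b(x)=-x$, the bound $\|s\|_2\le\|\beta\|_2$ is due to Bogachev and Röckner [BR95]. Bogachev, Popova and Shaposhnikov [BPS18] showed that its $L^1$ analogue is false, and that $\rho$ need not even belong to $W^{1,1}_{\rm loc}$. They obtained fractional regularity instead. Integrability properties of the stationary density and of its gradient are studied in [BSS18, BKS21]. Inequality (1.6) says that Markov's inequality holds exactly as if the false $L^1$ bound were true.

The reversal formula was proved for (locally) Lipschitz coefficients, under conditions on the density, in [HP86, MNS89]. For irregular drifts, the general results that we know are those of Föllmer [Föl85, Föl86] and of Cattiaux, Conforti, Gentil and Léonard [CCGL23]. They rest on finite entropy, that is, on square integrability of the drift. Walsh [Wal82] gave an example of a semimartingale whose reversal is not a semimartingale.

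Our method is inspired by Ouyang, Spector and Stockdale [OSS26]. They proved a dimension-free weak type bound for the Riesz transform by combining an obstacle problem, locality of derivatives and an $L^2$ estimate. See [GM26] for the Gaussian case and [BS73] for the underlying $L^1$ theory. The special function of Section 3.3 is Burkholder's [Bur91], and the idea of integrating it over levels appears in [BM97].

**Truncation strategy.** The estimates in [OSS26, GM26] concern linear operators and a fixed measure. Here $\beta\mapsto s$ is nonlinear, and the measure depends on $\beta$. The $L^2$ estimate is available only if the bounded part of the decomposition is again the law of a diffusion. We therefore let the constraint depend on the unknown: the truncated flux is bounded by $M$ times *the density that it generates*. A fixed point argument solves this problem, and (1.3) controls the size of the exceptional set.

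**Outline of the paper.** Section 2 studies the unperturbed flow and bounded perturbations. Section 3 states and proves the truncation theorem and the inequalities. Section 4 treats time reversal and optimality.

**Notations and basic definitions.**

*Spaces.* We write $\mathcal S=(0,T)\times\mathbb R^d$. Norms $\|\cdot\|_{L^1}$ refer to Lebesgue measure, while $\|\cdot\|_p$ is the norm of $L^p(m)$. The operators $\nabla$ and $\operatorname{div}$ act in $x$, and $(\nabla b)_{ij}=\partial_jb_i$. The generator of $X$ is $L=\Delta+b\cdot\nabla$.

*Solutions.* Sections 2 and 3 use only the equation for the marginals.

**Definition 1.** A *solution* with perturbation $\beta$ is a weakly continuous family $(\mu_t)_{t\in[0,T]}$ of probability measures such that the Borel field $\beta$ is integrable for $m=\mu_t(dx)\,dt$ and
$$\int\varphi\,d\mu_t=\int\varphi\,d\mu_0+\int_0^t\!\!\int(L\varphi+\beta\cdot\nabla\varphi)\,d\mu_u\,du,\qquad\varphi\in C_c^\infty(\mathbb R^d).$$
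It is *stationary* if $\mu_t$ and $\beta$ do not depend on $t$.

Suppose that $dY=(b(Y)+\gamma_t)dt+\sqrt2\,dW$, with $\gamma$ progressive and $\mathbb E\int_0^T|\gamma_t|dt<\infty$. By Itô's formula, the marginals of $Y$ form a solution with $\beta(t,x)=\mathbb E[\gamma_t\mid Y_t=x]$.

*Approximate gradients.* We use the following classical facts; see [EG92, Chapter 6] and [Fed69, §3.1, in particular 3.1.16].

- **(A1)** A function in $W^{1,1}_{\rm loc}$ is approximately differentiable a.e., and its approximate gradient is its weak gradient.
- **(A2)** If two measurable functions agree on a measurable set and one is approximately differentiable a.e. there, so is the other, with the same gradient a.e. there. The product and quotient rules hold.
- **(A3)** An a.e. approximately differentiable function agrees with a $C^1$ function outside a set of arbitrarily small Lebesgue measure.

*Constants.* The letter $C$ denotes constants that may depend on $d$, $b$ and $T$. None of them enters the final inequalities.

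## 2 Preliminary results

### 2.1 The unperturbed process and its tangent flow

Let $X^x$ solve (1.2) from $x$, and put $P_t\psi(x)=\mathbb E\psi(X^x_t)$. The adjoint semigroup $P_t^*$ acts on finite measures. By parabolic regularity, $P_t^*\sigma$ has a density that is smooth in $(t,x)$ for $t>0$. This density is positive when $\sigma$ is a probability measure. In particular $\nu_t=P_t^*\mu_0$ is smooth and positive.

The Jacobian $J_t^x=\nabla_xX_t^x$ solves $\dot J=\nabla b(X)J$, so $\|J_t^x\|\le1$ by (1.3). Bismut's formula $\nabla P_t\psi=(\sqrt2\,t)^{-1}\mathbb E[\psi(X_t)\int_0^tJ_u^\top dW_u]$ gives
$$|\nabla P_t\psi|\le(2t)^{-1/2}\sup|\psi|.\tag{2.1}$$
For $F\in L^1(\mathbb R^d;\mathbb R^d)$, define $Q_tF$ by
$$\int\Psi\cdot Q_tF\,dx=\int\mathbb E\big[\Psi(X_t^x)\cdot J_t^xF(x)\big]\,dx$$
for all bounded Borel fields $\Psi$. Then $|Q_tF|\le P_t^*|F|$.

**Lemma 1.** *The family $(Q_t)$ is a strongly continuous contraction semigroup on $L^1$. For $0<t\le T$, both $P_t^*$ and $Q_t$ map $L^1$ into $W^{1,1}$, with norm at most $Ct^{-1/2}$.*

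*Proof.* The semigroup property follows from the flow property. For $F\in C_c^\infty$, duality gives $\|P_t^*F-F\|_{L^1}\le t\|L^*F\|_{L^1}$. Also $\|J_t-\mathrm{Id}\|\le Ct$. Hence both semigroups are strongly continuous.

For $\psi\in C_c^\infty$, differentiating the backward equation gives
$$\nabla P_t\psi=P_t\nabla\psi+\int_0^tP_{t-u}\big(\nabla b^\top\nabla P_u\psi\big)\,du.$$
With (2.1), this yields $|P_t\nabla\psi|\le Ct^{-1/2}\sup|\psi|$, which is the dual form of the bound for $P_t^*$. The equation for $J$ and the Markov property give
$$Q_tF=P_t^*F+\int_0^tP_{t-u}^*(\nabla b\,Q_uF)\,du,$$
and the bound for $Q_t$ follows. ∎

For $H\in L^1(\mathcal S;\mathbb R^d)$, set
$$RH(t)=\int_0^tQ_{t-u}H(u)\,du.$$

**Lemma 2.** *Let $\mathcal W=L^1(0,T;W^{1,1})$.*

*(a) The operator $R:L^1(\mathcal S)\to\mathcal W$ is bounded.*

*(b) If $H_n\to0$ weakly in $L^1(\mathcal S)$, then $RH_n\to0$ in $\mathcal W$.*

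*(c) If $U=RH$, then the Kato inequality holds:*
$$\int_{\{U=0\}}|H|\le\int_{\{U\ne0\}}\frac U{|U|}\cdot H.\tag{2.2}$$

*Proof.* Extend all functions by $0$ to negative times. For $h\le T$ put $R_hH(t)=\int_0^hQ_uH(t-u)\,du$. By Lemma 1,
$$RH(t)=R_hH(t)+Q_h\,RH(t-h),\qquad\|R_hH\|_{\mathcal W}\le C\sqrt h\,\|H\|_{L^1}.\tag{2.3}$$
Taking $h=T$ proves (a).

For (b), fix $h$ and $t$. The sequence $F_n=Q_{h/2}RH_n(t-h)$ tends weakly to $0$ in $L^1(\mathbb R^d)$ and is bounded in $W^{1,1}$. It tends to $0$ in $L^1_{\rm loc}$ by Rellich's theorem, and it is tight by the Dunford–Pettis theorem. So $F_n\to0$ in $L^1$. Hence $Q_{h/2}F_n\to0$ in $W^{1,1}$, boundedly in $t$. Now (2.3) gives
$$\limsup_n\|RH_n\|_{\mathcal W}\le C\sqrt h\,\sup_n\|H_n\|_{L^1},$$
and $h$ is arbitrary.

For (c), contractivity and (2.3) give $\|U-R_hH\|_{L^1}\le\|U\|_{L^1}$. Since $R_hH/h\to H$ in $L^1(\mathcal S)$,
$$\limsup_{h\downarrow0}\int_{\mathcal S}\frac{|U-hH|-|U|}h\le0.$$
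The integrand is dominated by $|H|$. It equals $|H|$ on $\{U=0\}$ and tends to $-H\cdot U/|U|$ elsewhere. ∎

**Lemma 3.** *Let $b=0$, and choose $K$ with $\mu_0(|x|\le K)\ge1/2$. Then*
$$|\nabla\log\nu_t(x)|^2\le\frac{\log2}t+\frac{(|x|+K)^2}{4t^2}.$$

*Proof.* We have $\nabla\log\nu_t(x)=-\mathbb E[x-X_0\mid X_t=x]/(2t)$. By Jensen's inequality,
$$e^{t|\nabla\log\nu_t(x)|^2}\le\mathbb E\big[e^{|x-X_0|^2/4t}\mid X_t=x\big]=\Big(\int e^{-|x-z|^2/4t}\mu_0(dz)\Big)^{-1}\le2e^{(|x|+K)^2/4t}.\qquad∎$$

### 2.2 The perturbed equation

**Proposition 1.** *For any solution, $\mu_t$ has a density $\rho_t$ for a.e. $t$, and*
$$\rho=\nu-\operatorname{div}R(\rho\beta).\tag{2.4}$$

*Proof.* Let $\psi\in C_c^\infty$. The derivatives of the flow are bounded, $|X_u^x-X_u^0|\ge e^{-Cu}|x|$, and $X^0_u$ has Gaussian tails. Thus $P_u\psi$ and its derivatives decrease rapidly in $x$, uniformly for $u\le T$. After a cutoff, $P_{t-u}\psi$ is an admissible time-dependent test function. For $0<h\le t$ we obtain
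$$\int\psi\,d\mu_t=\int P_h\psi\,d\mu_{t-h}+\int_{t-h}^t\!\int\beta\cdot\nabla P_{t-u}\psi\,d\mu_u\,du.\tag{2.5}$$
By (2.1),
$$\|\mu_t-P_h^*\mu_{t-h}\|_{\rm TV}\le\int_{t-h}^t\frac{\|\beta(u,\cdot)\|_{L^1(\mu_u)}}{\sqrt{2(t-u)}}\,du.\tag{2.6}$$
For a.e. $t$ the right side is finite, and it then tends to $0$ with $h$. So $\mu_t$ is absolutely continuous. Taking $h=t$ in (2.5) and using $\int F\cdot\nabla P_u\psi=\int Q_uF\cdot\nabla\psi$ gives (2.4). ∎

In the Ornstein–Uhlenbeck case, replacing $\rho$ by $\nu$ on the right of (2.4) gives the finite-time first-order approximation of [GS16].

### 2.3 Bounded perturbations

Let $\mathcal K_M=\{a\in L^\infty(\mathcal S;\mathbb R^d):|a|\le M\}$. In the weak\* topology, this convex set is compact and metrizable.

**Proposition 2.** *Each $a\in\mathcal K_M$ has a unique solution with initial law $\mu_0$. Denote its density by $\rho^a$, and put $m^a=\rho^a\,dt\,dx$.*

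*(a) The map $a\mapsto\rho^a$ is continuous from $\mathcal K_M$ to $L^1(\mathcal S)$.*

*(b) The weak gradient $\nabla\rho^a$ belongs to $L^1_{\rm loc}(\mathcal S)$. The score $s^a=\nabla\log(\rho^a/\nu)$ belongs to $L^2(m^a)$, and*
$$\int\big(|s^a|^2-a\cdot s^a\big)\,dm^a\le0.\tag{2.7}$$

*Proof.* Existence follows from Girsanov's theorem. Consider the norm $[H]_\kappa=\int_0^Te^{-\kappa t}\|H(t)\|_{L^1}dt$. By Lemma 1, $[\operatorname{div}RH]_\kappa\le C\kappa^{-1/2}[H]_\kappa$. Choose $\kappa$ with $CM\kappa^{-1/2}\le1/2$. Subtracting two copies of (2.4) gives
$$[\rho^{a'}-\rho^a]_\kappa\le2\big[\operatorname{div}R((a'-a)\rho^a)\big]_\kappa.$$
This proves uniqueness. With Lemma 2(b), it also proves (a).

Part (b) is the usual entropy dissipation inequality. First let $a\in C_c^\infty(\mathcal S)$. Then $w=\rho^a/\nu$ is smooth and positive, and $w=1$ near $t=0$. With $\theta(w)=w\log w-w+1\ge0$,
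$$(\partial_t-L^*)(\nu\theta(w))=-\rho^a|s^a|^2-\log w\,\operatorname{div}(\rho^aa).$$
Girsanov's theorem gives $\int\nu_t\theta(w_t)\,dx\le M^2t/4$.

Multiply the identity by a standard cutoff $\chi_n=\chi(\cdot/n)$ and integrate. The terminal term is nonnegative and may be dropped. For large $n$ we get
$$\int\chi_n|s^a|^2dm^a\le\int_{\mathcal S}\nu\theta(w)\,L\chi_n+\int a\cdot s^a\,dm^a.$$
The functions $L\chi_n$ are uniformly bounded and tend to $0$ pointwise. This proves (2.7) for smooth $a$.

In general, take $a_n\in C_c^\infty(\mathcal S)\cap\mathcal K_M$ with $a_n\to a$ a.e. By (a), $\sqrt{\rho^{a_n}}\to\sqrt{\rho^a}$ and $\sqrt{\rho^{a_n}}\,a_n\to\sqrt{\rho^a}\,a$ in $L^2(\mathcal S)$. By (2.7), a subsequence of $\sqrt{\rho^{a_n}}\,s^{a_n}$ has a weak limit $g$ in $L^2(\mathcal S)$. In the limit,
$$\nabla\rho^a-\rho^a\nabla\log\nu=\sqrt{\rho^a}\,g,\qquad\int_{\mathcal S}|g|^2\le\int_{\mathcal S}\sqrt{\rho^a}\,a\cdot g.$$
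These two relations give (b). ∎

## 3 Main truncation results

The hypotheses are the following.

- **(H-i)** The drift $b$ is smooth, its derivatives of every order $\ge1$ are bounded, and (1.3) holds.
- **(H-ii)** The family $(\mu_t)$ is a solution with perturbation $\beta\in L^1(m)$.
- **(H-iii)** For some $\lambda>0$, $\xi\cdot\nabla b(x)\xi\le-\lambda|\xi|^2$ for all $x,\xi$.

The last one is used only for stationary laws.

### 3.1 Exact truncation and sharp inequalities

**Theorem 1 (Exact truncation).** *Assume (H-i) and (H-ii), and let $M>0$. There exist $a\in\mathcal K_M$ and a Borel set $D\subset\mathcal S$ such that $\rho^a=\rho$ a.e. outside $D$, $|a|=M$ a.e. on $D$, and*
$$M\,m(D)+\int_{D^c}|\beta-a|\,dm\le\int_D|\beta|\,dm.\tag{3.1}$$
*In particular, $m^a(D)=m(D)\le\|\beta\|_1/M$ and $\int|a|\,dm^a\le\|\beta\|_1$.*

**Corollary 1.** *Assume (H-i) and (H-ii).*

*(a) For a.e. $t$, the density $\rho_t$ is approximately differentiable a.e. So (1.5) defines $s$ and $\hat\beta$ $m$-a.e. In Theorem 1, $s=s^a$ $m$-a.e. outside $D$.*

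*(b) Let $I\subset(0,T)$ be an open interval. If $s$ is $m$-integrable on $I\times\mathbb R^d$, then the approximate gradient of $\rho$ is its distributional gradient there.*

**Theorem 2 (Endpoint inequality).** *Assume (H-i) and (H-ii). Put $V=(|\beta|+|\hat\beta|)/2$, so that $|s|\le V$. For every $r>0$,*
$$\int(V\wedge r)^2\,dm\le\int(V\wedge r)\,|\beta|\,dm.\tag{3.2}$$
*Consequently,*
$$m(|s|\ge r)\le m(V\ge r)\le\|\beta\|_1/r,\tag{3.3}$$
$$\int|s|\,dm\le\int\big(1+|\beta|+|\beta|\log_+|\beta|\big)\,dm,\tag{3.4}$$
*and, for $1<p<2$,*
$$\|s\|_p\le\frac p{2(p-1)}\|\beta\|_p,\qquad\|\hat\beta\|_p\le\frac1{p-1}\|\beta\|_p.\tag{3.5}$$
*In each dimension, the constants in (3.3) and (3.5) are the best that hold for all $b$, $T$ and $\mu_0$.*

**Theorem 3 (Stationary laws).** *Assume (H-i). Let $\mu=\rho\,dx$ be a stationary solution with $\beta\in L^1(\mu)$.*

*(a) Under (H-iii), Theorem 1 holds with $\mu$ in place of $m$, with $D\subset\mathbb R^d$, with $a$ independent of time, and with $\rho^a$ the stationary density for the drift $b+a$.*

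*(b) Under (H-iii), inequalities (3.2)–(3.5) hold with $\mu$ in place of $m$ and $s=\nabla\log(\rho/\pi)$, where $\pi$ is the invariant density of $X$. If instead $b=0$, they hold with $s=\nabla\log\rho$.*

**Remark.** Take $b=0$ and $d=2$, and formally linearize the stationary problem around a constant density. The map $\beta\mapsto\hat\beta$ becomes the Beurling–Ahlfors transform, up to conjugation. The constant $1/(p-1)$ is the norm conjectured for it by Iwaniec [Iwa82]; see also [BM97]. The linear theory has been developing quickly since [OSS26], and we claim no priority for linear statements of this kind.

### 3.2 Proof of Theorem 1 and Corollary 1

**Step 1) The fixed point.** For $a\in\mathcal K_M$ put
$$U^a=R(\rho\beta-\rho^aa).$$
If $a_n\to a$ in $\mathcal K_M$, then $\rho^{a_n}a_n\to\rho^aa$ weakly in $L^1$, by Proposition 2(a). By Lemma 2(b), $U^{a_n}\to U^a$ in $L^1$. Hence the correspondence
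$$\Gamma(a)=\Big\{a'\in\mathcal K_M:\ \int_{\mathcal S}a'\cdot U^a=M\int_{\mathcal S}|U^a|\Big\}$$
has a closed graph. Its values are nonempty and convex.

The Kakutani–Fan–Glicksberg theorem [Gli52] states that such a correspondence, on a compact convex subset of a Hausdorff locally convex space, has a fixed point. Take $a\in\Gamma(a)$, and set $U=U^a$ and $D=\{U\ne0\}$. Then
$$a=M\,U/|U|\quad\text{a.e. on }D.$$

**Step 2) The densities agree outside $D$.** By (2.4), $\rho-\rho^a=-\operatorname{div}U$. For a.e. $t$, the field $U(t)$ belongs to $W^{1,1}$, so its gradient vanishes a.e. on its zero set. Thus $\rho=\rho^a$ a.e. on $D^c$. Since $m$ and $m^a$ both have mass $T$, we also get $m(D)=m^a(D)$.

**Step 3) The size of $D$.** Apply (2.2) to $H=\rho\beta-\rho^aa$. On $D^c$ we have $|H|=\rho|\beta-a|$. On $D$ we have $H\cdot U/|U|\le\rho|\beta|-M\rho^a$. This proves (3.1). Finally, (3.1) gives
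$$\int|a|\,dm^a=M\,m(D)+\int_{D^c}|a|\,dm\le\|\beta\|_1.$$
Theorem 1 is proved.

**Step 4) The score.** Use Theorem 1 with $M=n\in\mathbb N$, which gives $a_n$ and $D_n$. Since $m(D_n)\to0$, the sets $D_n^c$ cover $\{\rho>0\}$ up to a null set. On $D_n^c$ we have $\rho=\rho^{a_n}$, and $\rho^{a_n}_t\in W^{1,1}_{\rm loc}$ for a.e. $t$. So (A1) and (A2) give Corollary 1(a), with a jointly measurable gradient that vanishes on $\{\rho=0\}$.

By (2.7),
$$\int|s^{a_n}|^2dm^{a_n}\le\int|a_n|^2dm^{a_n}\le n\|\beta\|_1.$$
The Cauchy–Schwarz inequality and (3.1) then give
$$\Big(\int_{D_n}|s^{a_n}|\,dm^{a_n}\Big)^2\le n\,m(D_n)\,\|\beta\|_1\le\|\beta\|_1\int_{D_n}|\beta|\,dm\longrightarrow0.$$
If $s$ is $m$-integrable on $I\times\mathbb R^d$, it follows that $\rho^{a_n}s^{a_n}\to\rho s$ in $L^1(I\times\mathbb R^d)$. Also $\rho^{a_n}\to\rho$ in $L^1$. Passing to the limit in
$$\nabla\rho^{a_n}=\rho^{a_n}s^{a_n}+\rho^{a_n}\nabla\log\nu$$
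proves Corollary 1(b). ∎

### 3.3 Proof of Theorem 2

**Step 1) Burkholder's function.** Fix $r>0$. For $x,z\in\mathbb R^d$ let
$$v=\tfrac12\big(|x|+|2z-x|\big),\qquad\Lambda_r(x,z)=(v\wedge r)\big((v\wedge r)-|x|\big).$$
Since $v(v-|x|)=|z|^2-x\cdot z$,
$$\Lambda_r(x,z)=\begin{cases}|z|^2-x\cdot z,&v\le r,\\ r(r-|x|),&v\ge r.\end{cases}$$
The second expression minus the first equals $(r-v)(r+v-|x|)$, and $|x|\le2v$. Therefore
$$\Lambda_r(x,z)\le r(r-|x|)\ \text{ for all }x,\qquad\Lambda_r(x,z)\le|z|^2-x\cdot z\ \text{ if }|x|\le2r.\tag{3.6}$$

The function $\Lambda_r$ is also $r$-Lipschitz in $x$. Indeed, if $|z|\ge r$ then $v\ge r$, and only the second expression occurs. If $|z|<r$, both expressions are $r$-Lipschitz, and they agree on the boundary of the convex set $\{x:v\le r\}$.

**Step 2) Proof of (3.2).** Apply Theorem 1 with $M=2r$. Outside $D$ we have $m=m^a$ and $s=s^a$. Step 1 gives
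$$\int\Lambda_r(\beta,s)\,dm\le\int_{D^c}\big(|s^a|^2-a\cdot s^a\big)dm^a+r\int_{D^c}|\beta-a|\,dm+\int_Dr(r-|\beta|)\,dm.$$
By (2.7), the first term on the right is at most
$$\int_D\big(a\cdot s^a-|s^a|^2\big)\,dm^a\le\int_D\frac{|a|^2}4\,dm^a=r^2m(D).$$
Hence, by (3.1),
$$\int\Lambda_r(\beta,s)\,dm\le r\Big(2r\,m(D)+\int_{D^c}|\beta-a|\,dm-\int_D|\beta|\,dm\Big)\le0.\tag{3.7}$$
This is (3.2). Its left side is at least $r^2m(V\ge r)$ and its right side is at most $r\|\beta\|_1$, which proves (3.3).

**Step 3) Integration over levels.** We may assume that the right sides of (3.4) and (3.5) are finite. The lower bound $\Lambda_r(\beta,s)\ge-|\beta|(|\beta|\wedge r)$ then justifies the uses of Fubini's theorem below.

Integrate (3.7) against $r^{-2}dr$ on $(1,\infty)$. We have
$$\int_1^\infty\frac{(V\wedge r)^2}{r^2}dr\ge2V-1,\qquad\int_1^\infty\frac{V\wedge r}{r^2}dr\le1+\log_+V.$$
Together with $|\beta|\log_+V\le|\beta|\log_+|\beta|+V/e$, these prove (3.4).

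Next integrate (3.7) against $r^{p-3}dr$ on $(0,\infty)$. With $k=p/(2(p-1))$,
$$\int_0^\infty r^{p-3}\Lambda_r(\beta,s)\,dr=\frac2{p(2-p)}\,V^{p-1}(V-k|\beta|).$$
So $\int V^{p-1}(V-k|\beta|)\,dm\le0$. By convexity, $V^p-k^p|\beta|^p\le pV^{p-1}(V-k|\beta|)$, which gives the first bound in (3.5).

For the second bound we use Burkholder's scalar inequality [Bur91]: for $x,y\ge0$ and $1<p<2$,
$$y^p-\frac{x^p}{(p-1)^p}\le p^{2-p}(x+y)^{p-1}\Big(y-\frac x{p-1}\Big).$$
At $x=|\beta|$ and $y=|\hat\beta|$, the right side equals $2^pp^{2-p}V^{p-1}(V-k|\beta|)$, whose integral is nonpositive. Optimality is checked in Section 4.3. ∎

### 3.4 Proof of Theorem 3

**Step 1) Stationary truncation.** Under (H-iii), $\|Q_t\|_{L^1\to L^1}\le e^{-\lambda t}$. So $R_\infty=\int_0^\infty Q_t\,dt$ maps $L^1(\mathbb R^d)$ boundedly into $W^{1,1}$. The proof of Lemma 2 applies to $R_\infty$, with (2.3) replaced by
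$$R_\infty H=\int_0^hQ_uH\,du+Q_hR_\infty H.$$
Letting $h=t\to\infty$ in (2.5) gives $\rho=\pi-\operatorname{div}R_\infty(\rho\beta)$.

Let $|a|\le M$ be independent of time. Then $|x|^2$ is a Lyapunov function. So there is a unique stationary solution $\rho^a$, and its second moment is bounded uniformly in $a$ [BKRS15, Chapters 2 and 4]. By (2.6), $\|\rho^a-P_h^*\rho^a\|_{L^1}\le M\sqrt{2h}$. Lemma 1 and tightness now show that the family $\{\rho^a\}$ is relatively compact in $L^1$.

If $a_n\to a$ weakly\*, each limit point of $\rho^{a_n}$ is stationary for $a$, and so equals $\rho^a$. Thus $a\mapsto\rho^a$ is continuous. Steps 1–3 of Section 3.2 now apply with $R_\infty$ in place of $R$.

**Step 2) Stationary inequalities.** Apply (3.7) to the constant family $\mu_t=\mu$, for which $\nu_t=P_t^*\mu$:
$$\frac1T\int_0^T\!\!\int\Lambda_r\big(\beta,\nabla\log\rho-\nabla\log\nu_t\big)\,d\mu\,dt\le0.$$
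Under (H-iii), $\nu_t\to\pi$ weakly, and hence in $C^1_{\rm loc}$ by interior parabolic estimates. If $b=0$, then $\nabla\log\nu_t\to0$ pointwise by Lemma 3.

The function $\Lambda_r$ is continuous and $|\Lambda_r(\beta,\cdot)|\le r^2+r|\beta|$. Letting $T\to\infty$ therefore gives the stationary form of (3.2). The other inequalities follow as before. ∎

## 4 Application to time reversal, optimality

### 4.1 Time reversal under an $L\log L$ condition

Let $Y$ be a weak solution on $[0,T]$ of
$$dY_t=\beta(t,Y_t)\,dt+\sqrt2\,dW_t,\qquad\mathbb E|Y_0|+\|\beta\|_1<\infty.\tag{4.1}$$
We call $Y$ Markov if, at each fixed time, its past and future are conditionally independent given its present value. Neither uniqueness nor the strong Markov property is assumed.

**Theorem 4.** *Let $Y$ be a Markov solution of (4.1) such that*
$$\mathbb E\int_0^T|\beta(t,Y_t)|\log_+|\beta(t,Y_t)|\,dt<\infty.$$
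*Then $\rho\in L^1(\varepsilon,T;W^{1,1}(\mathbb R^d))$ for every $\varepsilon>0$. On $[0,T)$, the process $\hat Y_t=Y_{T-t}$ satisfies*
$$d\hat Y_t=(2\nabla\log\rho-\beta)(T-t,\hat Y_t)\,dt+\sqrt2\,d\hat W_t,\tag{4.2}$$
*where $\hat W$ is a Brownian motion for the filtration of $\hat Y$.*

*Proof.* We have $\sup_t\mathbb E|Y_t|<\infty$. By Lemma 3, $\nabla\log\nu$ is $m$-integrable on $(\varepsilon,T)\times\mathbb R^d$. The Sobolev regularity follows from (3.4) and Corollary 1(b).

**Step 1) Weighting by the future.** Fix $0<t_1<t_2\le T$ and a bounded random variable $G$ that is measurable for $\sigma(Y_u:u\ge t_2)$. We shall prove that
$$\mathbb E\Big[G\Big(\sqrt2(W_{t_2}-W_{t_1})+2\int_{t_1}^{t_2}\nabla\log\rho_t(Y_t)\,dt\Big)\Big]=0.\tag{4.3}$$
By linearity we may assume that $1/2\le G\le2$ and $\mathbb EG=1$.

Let $(\mathcal F_t)$ be the usual augmentation of the filtration of $Y$. By (4.1), $W$ is adapted to it, and is an $(\mathcal F_t)$-Brownian motion. Let $N_t=\mathbb E[G\mid\mathcal F_t]$ be càdlàg. The Kunita–Watanabe decomposition gives
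$$\langle N,W\rangle_t=\sqrt2\int_0^tZ_u\,du,\qquad\mathbb E\int_0^T|Z_u|^2du<\infty.$$

Under $G\cdot\mathbb P$, the process $Y$ has the integrable drift $\beta+2Z/N$. Its marginals therefore form a solution in the sense of Definition 1, with a density $\rho^G\le2\rho$. Put $h=\rho^G/\rho$, with $h=1$ where $\rho=0$. By Corollary 1(a), applied to both $\rho$ and $\rho^G$, the function $h_t$ is approximately differentiable a.e., for a.e. $t$.

By the Markov property, $N_t=h_t(Y_t)$ a.s., for a.e. $t<t_2$. The augmentation is harmless here, because $N$ has only countably many fixed times of discontinuity.

**Step 2) Identification of $\mathbb EZ_t$.** Take $t<t_2$ at which the last two properties hold. Assume also that $u\mapsto\mathbb EN_u^2$ has a finite derivative $q(t)$ at $t$, and that $t$ is a Lebesgue point of $\mathbb EZ_u$ and of $\mathbb E|\beta(u,Y_u)|$. Almost every $t$ qualifies, and $q$ is integrable. We claim that
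$$\mathbb EZ_t=\int\rho_t\nabla h_t\,dx,\qquad\int\rho_t|\nabla h_t|^2dx\le q(t)/2.\tag{4.4}$$

For small $\varepsilon$, let $(Y',W')$ be a conditionally independent copy of $(Y_t,W_t)$ given $\mathcal F_{t-\varepsilon}$. Set
$$\xi_\varepsilon=\frac{W_t-W'}{\sqrt{2\varepsilon}},\qquad\zeta_\varepsilon=\frac{h_t(Y_t)-h_t(Y')}{2\sqrt\varepsilon}.$$
The vector $\xi_\varepsilon$ is standard Gaussian and independent of $\mathcal F_{t-\varepsilon}$. Computing conditional covariances gives
$$\mathbb E[\zeta_\varepsilon\xi_\varepsilon]=\frac1\varepsilon\int_{t-\varepsilon}^t\mathbb EZ_u\,du\to\mathbb EZ_t,\qquad\mathbb E\zeta_\varepsilon^2=\frac{\mathbb EN_t^2-\mathbb EN_{t-\varepsilon}^2}{2\varepsilon}\to\frac{q(t)}2.\tag{4.5}$$
The drift contributes $O(\varepsilon)$ to $Y_t-Y'$ in $L^1$. Hence $(Y_t-Y')/(2\sqrt\varepsilon)-\xi_\varepsilon\to0$ in $L^1$.

Let $\eta>0$. By (A2) and (A3), there is $\tilde h\in C^1$ such that $h_t=\tilde h$ and $\nabla h_t=\nabla\tilde h$ outside a set of $\mu_t$-measure at most $\eta$. Both $Y_t$ and $Y'$ have law $\mu_t$. So we may replace $h_t$ by $\tilde h$ in $\zeta_\varepsilon$, except on an event of probability at most $2\eta$, uniformly in $\varepsilon$.

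After this replacement, the mean value theorem shows that $\zeta_\varepsilon-\nabla\tilde h(Y_{t-\varepsilon})\cdot\xi_\varepsilon\to0$ in probability. Since $\eta$ is arbitrary,
$$(\zeta_\varepsilon,\xi_\varepsilon)\longrightarrow(\nabla h_t(Y_t)\cdot\xi,\ \xi)\quad\text{in law},$$
where $\xi$ is standard Gaussian and independent of $Y_t$.

Fatou's lemma and (4.5) give the second part of (4.4). The products $\zeta_\varepsilon\xi_\varepsilon$ are bounded in $L^{3/2}$, so their expectations converge. This gives the first part.

**Step 3) Integration by parts.** The approximate gradient of $\rho^G$ is $h\nabla\rho+\rho\nabla h$. By (4.4), it is integrable on $(t_1,t_2)\times\mathbb R^d$. Lemma 3, applied to the initial law of $\rho^G$, then shows that the relative score of $\rho^G$ is integrable there against $\rho^G$.

By Corollary 1(b), this approximate gradient is the distributional gradient. Its integral over $\mathbb R^d$ therefore vanishes for a.e. $t\in(t_1,t_2)$. With (4.4),
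$$\mathbb EZ_t=-\int h_t\nabla\rho_t\,dx=-\mathbb E\big[G\,\nabla\log\rho_t(Y_t)\big].$$
Since $\mathbb E[G\sqrt2(W_{t_2}-W_{t_1})]=2\int_{t_1}^{t_2}\mathbb EZ_t\,dt$, identity (4.3) follows.

**Step 4) Conclusion.** Define $\hat W$ by (4.2), with $\hat W_0=0$. It is adapted to the filtration of $\hat Y$, and
$$\sqrt2\,\hat W_t=-\sqrt2(W_T-W_{T-t})-2\int_{T-t}^T\nabla\log\rho_u(Y_u)\,du.$$
By (4.3) it is a continuous martingale. Its quadratic covariation is $t\,\mathrm{Id}$, so it is a Brownian motion by Lévy's theorem. ∎

### 4.2 The $L\log L$ condition cannot be weakened

**Theorem 5.** *Let $d\ge2$. Let $\Phi\ge0$ be nondecreasing, with $\Phi(r)=o(r\log r)$ as $r\to\infty$. There is a Markov solution of (4.1) on $[0,1]$ such that $\mathbb E\int_0^1\Phi(|\beta(t,Y_t)|)\,dt<\infty$ and $(Y_{1-t})_{0\le t<1}$ is not a semimartingale.*

*Proof.* We may assume that $\Phi(r)\ge r$. It suffices to treat $d=2$. Indeed, we can append independent Brownian coordinates, and a semimartingale remains one in its own filtration (Stricker's theorem).

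Let $\nu_t$ be the heat flow started from $\nu_0\propto(1+|x|^2)^{-2}$. Each derivative of $\nu$ is bounded by a constant times $\nu$, uniformly in $t$.

**Step 1) A periodic cell.** For $\ell\ge e^4$, let $u\in C^{1,1}(\mathbb R^2)$ be the radial function that vanishes outside the unit disc and satisfies
$$\Delta u=\ell\,\mathbf 1_{\{|x|<\ell^{-1/2}\}}-\mathbf 1_{\{|x|<1\}}.$$
On the annulus $\ell^{-1/2}<|x|<1$ we have $\partial_1u=x_1/(2|x|^2)-x_1/2$. Hence $|\nabla\partial_1u|\ge(|x|^{-2}-1)/2$ there.

Extend $u$ periodically from $[-1,1]^2$. The mean of $|\nabla\partial_1u|$ is at least $\frac\pi8(\log\ell-1)$. The inner discs occupy a proportion $\pi/(4\ell)$ of the plane.

**Step 2) One time interval.** Let $I$ be an interval of length $1/\log\ell$. Take a smooth $\eta$ supported in its interior, with $0\le\eta\le1$ and $\int\eta\ge|I|/2$. For small $\delta$ define, on $I\times\mathbb R^2$,
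$$U=\eta(t)\,\nu_t(x)\,\delta^2u(x/\delta)\,e_1,\qquad\rho=\nu-\operatorname{div}U,\qquad\beta=\frac{(\partial_t-\Delta)U}\rho.$$
Then $(\partial_t-\Delta)\rho=-\operatorname{div}(\rho\beta)$, and $\rho=\nu$ at both ends of $I$. As $\delta\to0$ with $\ell$ fixed, uniformly on $I\times\mathbb R^2$,
$$\rho/\nu=1+O(\delta),\qquad\beta=-\eta\,(\Delta u)(x/\delta)\,e_1+O(\delta),\qquad s=-\eta\,(\nabla\partial_1u)(x/\delta)+O(\delta).$$
For small $\delta$, we have $|\beta|\le\ell$ on the rescaled inner discs and $|\beta|\le2$ elsewhere. Hence, for small $\delta$,
$$\int_I\!\int\Phi(|\beta|)\,\rho\,dx\,dt\le|I|\big(\Phi(2)+\Phi(\ell)/\ell\big).\tag{4.6}$$

Let $Y$ be the diffusion on $I$ with drift $\beta$, started with law $\nu$ at the left end of $I$. By Proposition 2, its marginals are $\rho$.

For bounded periodic $g$ with mean $\bar g$, the integral $\int\eta(t)g(X_t/\delta)\,dt$ tends to $\bar g\int\eta$ in $L^2$. This follows from the Riemann–Lebesgue lemma, since $(X_t,X_{t'})$ has a density for $t\ne t'$. By Girsanov's theorem, the law of $Y$ on $I$ has a density with respect to that of $X$ which is bounded in $L^2$, uniformly in $\delta$. So the same convergence holds for $Y$, in probability.

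Take $g=|\nabla\partial_1u|$. Since $\frac\pi{16}(1-1/\log\ell)>\frac18$,
$$\mathbb P\Big(\int_I|s(t,Y_t)|\,dt\ge\frac18\Big)\longrightarrow1\qquad(\delta\to0).\tag{4.7}$$

**Step 3) Concatenation.** For $k\ge1$ choose $\ell_k$ such that
$$\log\ell_k\ge2^{k+1},\qquad\Phi(\ell_k)\le2^{-k}\ell_k\log\ell_k.$$
Let $I_k=[t_{k-1},t_k]$ be consecutive intervals of length $1/\log\ell_k$, with $t_0=0$. Then $t_k\uparrow t_*\le1/2$. On $I_k$ use Step 2, with $\delta_k$ so small that (4.6) holds and the probability in (4.7) is at least $1-2^{-k}$. Put $\beta=0$ after $t_*$.

The drift is bounded on each $[0,t_k]$, so it defines a Markov process on $[0,t_*)$. Summing (4.6) gives $\mathbb E\int\Phi(|\beta|)\,dt<\infty$. In particular $Y$ has a limit at $t_*$. We continue it with independent Brownian increments, and obtain a Markov solution of (4.1).

By the Borel–Cantelli lemma, $\int_{t_1}^{t_*}|s(t,Y_t)|\,dt=\infty$ a.s. Since $\nabla\log\nu$ is bounded and $\beta$ is integrable,
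$$\int_{t_1}^{t_*}|2\nabla\log\rho-\beta|(t,Y_t)\,dt=\infty\quad\text{a.s.}\tag{4.8}$$

Theorem 4 with $T=t_k$ gives the decomposition (4.2) on each reversed interval $I_k$, $k\ge2$. By the Markov property, it remains valid in the filtration of the whole reversed process. Suppose that this process were a semimartingale. By uniqueness of the decomposition, the variation of its drift on $[0,1-t_1]$ would be at least the integral in (4.8). This is a contradiction. ∎

### 4.3 Examples: optimality of the constants

**An Ornstein–Uhlenbeck example.** Let $b(x)=-x$, let $\mu_0=\mathcal N(0,\mathrm{Id})$, and let $\beta=e_1$. Then $s=(1-e^{-t})e_1$. For $r<1$, the ratio $r\,m(|s|\ge r)/\|\beta\|_1$ tends to $r$ as $T\to\infty$. So the constant $1$ in (3.3) cannot be lowered.

**A Brownian example.** Let $b=0$, let $Y_0=0$, and let $\beta=t^{-\alpha}e_1$ with $0<\alpha<1/p$. The law of $Y_t$ is Gaussian, with mean $t^{1-\alpha}e_1/(1-\alpha)$ and covariance $2t\,\mathrm{Id}$. Hence
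$$s=\frac{\beta}{2(1-\alpha)},\qquad\hat\beta=\frac\alpha{1-\alpha}\,\beta.$$
As $\alpha\uparrow1/p$, the two factors tend to the two constants in (3.5).
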